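# A Wald–Wolfowitz Theorem for Bandit Similarity Tests with Brownian Arms of Equal Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation with $K$ coordinates is similar to a goal if no coordinate falls short of the goal by a given margin. We study sequential tests of similarity that observe one coordinate at a time. We solve this problem exactly when the coordinates are independent Brownian arms with a common known variance, a common one-sided margin and nonnegative discrepancies. Fix the size over the composite null hypothesis and the power at exact similarity. We find a test that minimizes any prescribed average of two expected sample sizes, one at exact similarity and one with a single coordinate at the margin. The minimum is over all sampling strategies and stopping rules. The test samples the most suspicious coordinate, and its boundary solves an explicit scalar differential equation. The underlying Bayes theorem allows any number of coordinates at the margin, under any exchangeable prior with arbitrary coordinatewise weights. We also obtain the least expected sample size at exact similarity in closed form, and show that for $K\ge2$ no test minimizes both expected sample sizes.

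## 1 Introduction

An online similarity test asks whether a parameter has come within a margin of a goal, so that data collection can stop. The bandit inference learning (BIL) paper (Anonymous) proposes to improve such a test by a bandit strategy, using a statistic of Chen et al. (2022). Its two arms return the same estimate with opposite signs. For Gaussian batches with known variance, the Neyman–Pearson lemma therefore rules out any gain in power over the classical test of the same size. A strategy does matter when the representation has several coordinates and each arm measures one of them. The question behind the BIL paper then has real content: which strategy and stopping rule give the most efficient similarity test?

For one coordinate the answer is the sequential probability ratio test (SPRT). Wald & Wolfowitz (1948) proved that it minimizes the expected sample size under both hypotheses, and Dvoretzky et al. (1953) treated continuous time. With several arms the problem belongs to the sequential design of experiments (Chernoff, 1959; Naghshvar & Javidi, 2013), where optimality results are mostly asymptotic. This is the case for testing the extreme mean of a bandit (Kaufmann et al., 2018), for active signal detection (Xing & Fellouris, 2026), and for computing OR from noisy queries (Feige et al., 1994; Zhu et al., 2024). The closest formulation is that of Kartik et al. (2020). They test whether a system with at most one anomaly has none, with a fixed number of observations. They show that sampling the most suspicious component is optimal to second order.

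Exact results are known for the scanning problem of Posner & Rumsey (1966) and Zigangirov (1966). There exactly one Brownian arm has a drift, and the task is to name it. Following the leader was recently proved optimal for the uniform prior (arXiv:2612.45534), and a fixed-horizon version is studied in arXiv:2612.07553. For other priors it can fail to be optimal (Ernst et al., 2020).

In a similarity test, however, it is possible that no arm has a drift, or that several do. The test has two stopping boundaries, and sampling is costly under both hypotheses. To our knowledge no exact solution is known for $K\ge2$. This article gives one for Brownian arms with a common variance and margin. The value of the $K$-dimensional control problem turns out to solve a scalar differential equation. The delicate step is to show that no other arm is worth sampling just before similarity is declared, and we reduce it to a covariance inequality.

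In this model, our contributions are as follows:

- We solve the Bayes problem for every exchangeable prior on the set of coordinates at the margin, with arbitrary coordinatewise weights (Theorem 3.1). Unlike in the scanning problem, unequal weights do not affect the optimality of following the leader.
- We give the optimal test of the composite null hypothesis, for all nontrivial error levels and every weighting of the two expected sample sizes (Theorem 3.2).
- We compute the least expected sample size at exact similarity. We also show that the simultaneous optimality of the SPRT is lost as soon as $K\ge2$ (Corollary 3.1).
- The lower bound holds exactly for Gaussian batches. An algorithm storing one running sum and two counters attains it in the limit of small margins (Corollary 3.2).

## 2 Methodology

### 2.1 Online Similarity Test with $K$ Arms

Let $\theta_i$ be the $i$th coordinate of the representation, $c_i$ its goal and $d_0>0$ the margin. As in the BIL paper, we assume $\theta_i\le c_i$. With $\delta_i=(c_i-\theta_i)/d_0\ge0$, the hypotheses are

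$$\mathbf H_0:\ \max_i\delta_i\ge1,\qquad \mathbf H_1:\ \max_i\delta_i<1. \tag{1}$$

A test *certifies* if it rejects $\mathbf H_0$, and otherwise it *flags*.

While arm $i$ is played, we observe a Brownian motion with drift $\delta_i$ and unit variance. Let $A_i(t)$ be the time spent on this arm and $X_i(t)$ its cumulative observation. Formally, a *strategy* is a filtered space with measures $P_\delta$ and adapted processes $X_i,A_i$ with two properties:

- Under $\delta=0$, the $X_i$ are orthogonal continuous martingales starting at zero, with $\langle X_i\rangle=A_i$ and $\sum_iA_i(t)=t$.
- On $\mathcal F_t$, the measure $P_\delta$ has density $\exp\sum_i\{\delta_iX_i(t)-\delta_i^2A_i(t)/2\}$ relative to $\delta=0$.

This definition allows randomization and any division of effort between arms. A *test* consists of a strategy, a stopping time $\tau$ that is finite almost surely under every $P_\delta$, and an $\mathcal F_\tau$-measurable decision. We write $P_J$ when $\delta$ is the indicator of a set $J$. Thus $P_\varnothing$ describes exact similarity.

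### 2.2 The Leader Test

Fix initial values $y_1(0)\ge\dots\ge y_K(0)$, and define the log-weights and weights

$$y_i(t)=y_i(0)+X_i(t)-A_i(t)/2,\qquad w_i(t)=e^{y_i(t)}.$$

An arm of largest weight is a *leader*. Consider the rule that picks a leader uniformly at random, plays it until its log-weight has dropped by $\varepsilon$, and repeats. A *leader strategy* is a weak limit of this rule as $\varepsilon\to0$. Strategies of this kind go back to Posner & Rumsey (1966); see also Karatzas (1984).

Its state is determined by the pooled sum $Y_t=\sum_iX_i(t)-t/2$. Define a statistic $T_t$ and a level $\ell_t\le y_1(0)$ by

$$T_t=Y_t-\min_{[0,t]}Y,\qquad \sum_i\big(y_i(0)-\ell_t\big)^+=-\min_{[0,t]}Y .$$

By Lemma A.1, the decreasing rearrangement of $y(t)$ is

$$\big(\ell_t+T_t,\ y_2(0)\wedge\ell_t,\ \dots,\ y_K(0)\wedge\ell_t\big). \tag{2}$$

The statistic $T_t$ is a reflected cumulative sum, as is the absolute value of the BIL statistic in its diffusion limit.

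Let $\ell_*<y_1(0)$, and let $\eta$ be a positive continuous function on $[\ell_*,y_1(0)]$. The *leader test* $(\ell_*,\eta)$ uses a leader strategy and stops at the first of two events:

$$\text{certify when }\ell_t=\ell_*,\qquad\text{flag when }T_t=\eta(\ell_t).$$

Algorithm 1 is its version for data batches, with $y(0)=0$. A batch from arm $i$ gives an unbiased estimate $\widehat\theta$ of $\theta_i$ with variance $\sigma^2$, and corresponds to time $h=d_0^2/\sigma^2$.

**Algorithm 1** Leader test for data batches

```
Input: ℓ*, η, number of rounds M.   Set ε = |ℓ*|/M.
for j = 0, ..., M−1 do
    for i = 1, ..., K do
        U = 0
        while −ε < U < η(−jε) do
            obtain an estimate θ̂ from a new batch of arm i
            U = U + h((c_i − θ̂)/d_0 − 1/2)
        end while
        if U ≥ η(−jε) then return "flag"
    end for
end for
return "certify"
```

### 2.3 The Bayes Risk and Some Examples

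Let $p_1,\dots,p_K\ge0$, not all zero, and put

$$S(w)=\sum_{J\ne\varnothing}p_{|J|}\prod_{i\in J}w_i,\qquad \pi_J=p_{|J|}\prod_{i\in J}w_i(0).$$

For $\lambda>0$ and $a,b\ge0$ with $a+b>0$, the *risk* of a test is

$$\lambda P_\varnothing(\text{flag})+aE_\varnothing\tau+\sum_{J\neq\varnothing}\pi_J\big\{P_J(\text{certify})+bE_J\tau\big\}. \tag{3}$$

The coefficients absorb the prior probabilities, the losses for the two errors, and the sampling costs under the two hypotheses.

**Example 2.1 (One dissimilar coordinate).** If only $p_1$ is positive, at most one coordinate is at the margin. The prior probabilities of the coordinates are arbitrary positive numbers.

**Example 2.2 (Independent coordinates).** If all $p_j$ are equal, each coordinate is at the margin independently, with its own prior odds $w_i(0)$. This is the Bayes problem of computing OR from Gaussian queries.

## 3 Theoretical Results

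### 3.1 The Bayes Optimal Test

For $\eta>0$ put

$$r=\frac1{e^\eta-1},\qquad m_0=2(1-\eta r),\qquad m_1=2\eta-m_0 .$$

Per unit decrease of the level, an arm with $\delta_i=0$ causes a flag at rate $r$ and takes mean time $m_0$. An arm with $\delta_i=1$ takes mean time $m_1$. For $s>0$, $R\ge0$ and $v<\lambda$, define

$$H(s,R,v)=\min_{\eta>0}\big\{r(\lambda-v)+m_0(a+bR)+m_1bs\big\}. \tag{4}$$

The minimizer is unique, as shown in Appendix A.2.

Given $y_1\ge\dots\ge y_K$ and $\ell\in\mathbb R$, evaluate $S$ at the log-weights $(\ell,y_2\wedge\ell,\dots,y_K\wedge\ell)$. Let $s(\ell)$ be the sum of the terms with $1\in J$, and let $R(\ell)$ be the sum of the other terms. Let $N(\ell)=1+\#\{j\ge2:y_j>\ell\}$.

**THEOREM 3.1** *In the model of Section 2, take $y=y(0)$.*

*(1) In the range where $s+R<\lambda$, the equation $s=H(s,R,s+R)$ has exactly one root $\ell_*$. The solution of*

$$v'(\ell)=N(\ell)\,H\big(s(\ell),R(\ell),v(\ell)\big),\qquad v(\ell_*)=s(\ell_*)+R(\ell_*), \tag{5}$$

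*reaches $\lambda$ at a finite level $\ell^*$. Let $\eta(\ell)$ be the minimizer in (4) along this solution.*

*(2) If $\ell_*<y_1<\ell^*$, the leader test $(\ell_*,\eta)$ minimizes the risk (3) over all tests, and its risk is $v(y_1)$. If $y_1\le\ell_*$, it is optimal to certify at once. If $y_1\ge\ell^*$, it is optimal to flag at once.*

### 3.2 The Optimal Test of Given Size and Power

Let $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\mathcal T(\alpha,\beta)$ be the class of tests satisfying

$$\sup_{\delta\in\mathbf H_0}P_\delta(\text{certify})\le\alpha,\qquad P_\varnothing(\text{certify})\ge1-\beta .$$

For $\omega\in[0,1]$ we measure the sample size by

$$n_\omega=(1-\omega)E_\varnothing\tau+\omega\max_iE_{\{i\}}\tau .$$

**THEOREM 3.2** *In the model of Section 2, put*

$$\ell_*=\log\frac{\alpha}{1-\beta},\qquad \gamma(\ell)=\frac{\omega e^\ell}{K(1-\omega)+(K-1)\omega e^\ell}.$$

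*There is exactly one positive function $\eta$ on $[\ell_*,0]$ such that*

$$\eta'=-1-(K-1)\,\frac{1+\gamma\left(\dfrac{2\eta}{1-e^{-\eta}}-1\right)}{1+\gamma e^\eta},\qquad K\int_{\ell_*}^0\frac{d\ell}{e^{\eta(\ell)}-1}=\log\frac1{1-\beta}. \tag{6}$$

*The leader test $(\ell_*,\eta)$ with $y(0)=0$ has size exactly $\alpha$ and power exactly $1-\beta$ at $\delta=0$. It minimizes $n_\omega$ over $\mathcal T(\alpha,\beta)$.*

For $K=1$ we get $\eta'=-1$ for every $\omega$. The test is then the SPRT, and Theorem 3.2 is the Brownian Wald–Wolfowitz theorem. Write $\mathrm{kl}(p,q)$ for the relative entropy between two Bernoulli laws.

**COROLLARY 3.1** *Under the assumptions of Theorem 3.2,*

$$\min_{\mathcal T(\alpha,\beta)}E_\varnothing\tau=2\,\mathrm{kl}\Big(1-\beta,\ \frac{\alpha^K}{(1-\beta)^{K-1}}\Big). \tag{7}$$

*If $K\ge2$, no test in $\mathcal T(\alpha,\beta)$ minimizes both $E_\varnothing\tau$ and $\max_iE_{\{i\}}\tau$.*

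For batches, suppose that $\widehat\theta=\theta_i+\sigma\zeta$. The errors $\zeta$ are independent and have one fixed law with mean zero and variance one. Let $n_\omega^*$ be the minimum in Theorem 3.2. Define $B_\omega$ like $n_\omega$, with the number of batches in place of $\tau$.

**COROLLARY 3.2**

*(1) If the errors are Gaussian, every batch test with size at most $\alpha$ and power at least $1-\beta$ at $\delta=0$ has $B_\omega\ge n_\omega^*/h$.*

*(2) For any such error law, run Algorithm 1 with the boundary (6). As $h\to0$ and then $M\to\infty$, its size tends to $\alpha$, its power at $\delta=0$ tends to $1-\beta$, and $hB_\omega\to n_\omega^*$.*

## 4 Numerical Comparison

The classical procedure gives every arm the same fixed time, and certifies if all $K$ one-sided normal tests reject. Calibrated to size $\alpha$ in (1) and power $1-\beta$, it needs total time

$$K\Big\{\Phi^{-1}\big((1-\beta)^{1/K}\big)+\Phi^{-1}\big(1-\alpha(1-\beta)^{1/K-1}\big)\Big\}^2,$$

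where $\Phi$ is the normal distribution function. This grows like $2K\log K$, while (7) grows linearly in $K$. Table 1 evaluates the two formulas; no simulation is involved.

**Table 1:** Expected sampling time at exact similarity for $\alpha=0.05$ and $\beta=0.1$, rounded.

| $K$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Classical test | 8.6 | 21 | 153 | 2180 |
| Optimal test, $\omega=0$ | 4.8 | 9.9 | 52 | 520 |

## 5 Discussion

For Brownian arms with a common variance and margin, the most efficient similarity test follows the leader and monitors one reflected sum. The error levels and sampling costs affect only its two boundaries.

The results have four limitations:

- Unequal variances and two-sided margins are not covered.
- For batches the lower bound is exact in the Gaussian case, but we prove attainment only in the limit of small margins.
- Power is prescribed at exact similarity, and the sample size is optimized only at the configurations in $n_\omega$. Lemma A.1 gives both quantities at every other $\delta$.
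- The exact size uses $\delta_i\ge0$. Without that assumption, Lemma A.1 bounds the size by $\alpha/(1-\beta)$.

## References

Anonymous. BIL: Bandit inference learning for online representational similarity test. Manuscript under review.

K. J. Arrow, D. Blackwell, and M. A. Girshick. Bayes and minimax solutions of sequential decision problems. *Econometrica*, 17, 1949.

Z. Chen, S. Feng, and G. Zhang. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442, 2022.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Sequential decision problems for processes with continuous time parameter. Testing hypotheses. *Annals of Mathematical Statistics*, 24, 1953.

P. A. Ernst, L. C. G. Rogers, and Q. Zhou. When is it best to follow the leader? *Stochastic Processes and their Applications*, 130, 2020.

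U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23, 1994.

I. Karatzas. Gittins indices in the dynamic allocation problem for diffusion processes. *Annals of Probability*, 12, 1984.

D. Kartik, A. Nayyar, and U. Mitra. Testing for anomalies: Active strategies and non-asymptotic analysis. arXiv:2005.07696, 2020.

E. Kaufmann, W. Koolen, and A. Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. arXiv:1806.00973, 2018.

J. P. Lehoczky. Formulas for stopped diffusion processes with stopping times based on the maximum. *Annals of Probability*, 5, 1977.

M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Annals of Statistics*, 41, 2013.

G. Peskir. Optimal stopping of the maximum process: The maximality principle. *Annals of Probability*, 26, 1998.

E. C. Posner and H. Rumsey. Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Transactions on Information Theory*, 12, 1966.

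*The Brownian scanning problem over a fixed horizon.* arXiv:2612.07553.

A. Wald and J. Wolfowitz. Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics*, 19, 1948.

Y. Xing and G. Fellouris. Active sequential signal detection with asynchronous decisions. arXiv:2604.04755, 2026.

*Yes, follow the leader! On optimal Gaussian scanning.* arXiv:2612.45534.

B. Zhu, Z. Wang, N. Ghaddar, J. Jiao, and L. Wang. Noisy computing of the OR and MAX functions. *IEEE Journal on Selected Areas in Information Theory*, 5, 2024.

K. Sh. Zigangirov. On a problem in optimal scanning. *Theory of Probability and Its Applications*, 11, 1966.

## A Appendix

### A.1 Operating Characteristics of a Leader Test

For a scalar $\delta$, let $f_\delta(z)=\int_0^ze^{(1-2\delta)x}\,dx$. Let $g_\delta$ solve $\frac12g''+(\delta-\frac12)g'=1$ with $g(0)=g'(0)=0$. Put

$$r_\delta=1/f_\delta(\eta),\qquad m_\delta=g_\delta(\eta)/f_\delta(\eta).$$

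Then $r_0=r$ and $r_1=1+r$, and $m_0,m_1$ agree with Section 3.1. The rate $r_\delta$ is increasing in $\delta$. Part (3) below adapts the drawdown formulas of Lehoczky (1977).

**Lemma A.1.**

(1) A leader strategy exists and satisfies (2). For $dA_i$-almost every $t$, arm $i$ is the only leader.

(2) A leader test has $E_\delta\tau<\infty$ for every $\delta$.

(3) Suppose $y(0)=0$ and $\eta$ is continuously differentiable. Put $F(\ell)=\exp\big(-\int_{\ell_*}^\ell\sum_ir_{\delta_i}\big)$. Then

$$P_\delta(\text{certify})=F(0),\qquad E_\delta\tau=\int_{\ell_*}^0\frac{F(0)}{F(\ell)}\sum_im_{\delta_i}\,d\ell . \tag{8}$$

**Proof.** (1) Under $P_\varnothing$, the laws of $(X,A)$ for the $\varepsilon$-rules are tight, and their moments on bounded intervals are uniformly bounded. Every limit therefore has the required martingale properties. The prescribed densities define $P_\delta$ on the canonical space.

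Let $L$ be the largest log-weight at the start of a stage. At that time every log-weight is within $\varepsilon$ of $y_i(0)\wedge L$. During the stage only one arm moves, and the running minimum of $Y$ stays within $\varepsilon$ of the value of $Y$ at the start. Thus (2) holds with error $O(\varepsilon)$, and exactly in the limit.

Also $\int_0^t(\max_jy_j-y_i)\,dA_i\le\varepsilon t$, so the limit plays only leaders. The occupation formula for $y_i-y_j$ gives $\int\mathbf 1\{y_i=y_j\}\,dA_i=0$ for $j\ne i$.

(2) Before $\tau$, the process $Y$ stays in a bounded interval. It has quadratic variation $t$ and bounded drift.

(3) Put $z_i=y_i-\ell_t\ge0$. At most one $z_i$ is positive, and $\ell_t$ moves only when all of them vanish. By Itô's formula, $f_{\delta_i}(z_i)+\ell_t$ and $g_{\delta_i}(z_i)-A_i$ are local martingales under $P_\delta$.

Let $G'=\sum_i(m_{\delta_i}-r_{\delta_i}G)$ with $G(\ell_*)=0$. Put $I_t=1-\sum_ir_{\delta_i}f_{\delta_i}(z_i)$, with coefficients evaluated at $\eta(\ell_t)$. Consider

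$$F(\ell_t)I_t\qquad\text{and}\qquad t+G(\ell_t)I_t+\sum_i\big\{m_{\delta_i}f_{\delta_i}(z_i)-g_{\delta_i}(z_i)\big\}.$$

Their $dt$ and $d\ell_t$ terms cancel, so both are local martingales. Apart from the summand $t$, they are bounded up to $\tau$. At $\tau$ they equal $\mathbf 1\{\text{certify}\}$ and $\tau$. Optional stopping gives (8). ∎

### A.2 The Certification Level

Put $\psi_0=2(\eta-1+e^{-\eta})$ and $\psi_1=2(e^\eta-1-\eta)$. Direct calculation gives

$$0<m_0<m_1,\qquad 0<\psi_0<\psi_1,\qquad \frac{dr}{d\eta}=-r(1+r),\qquad \frac{dm_j}{d\eta}=r(1+r)\psi_j .$$

Each $\psi_j$ increases from $0$ to $\infty$. Hence the minimizer in (4) is the unique root of

$$\lambda-v=(a+bR)\psi_0+bs\,\psi_1, \tag{9}$$

and it is smooth in $(s,R,v)$. Substitution and the envelope theorem give

$$H=2(a+bR)(1-e^{-\eta})+2bs\eta,\qquad dH=-r\,dv+bm_0\,dR+bm_1\,ds. \tag{10}$$

In particular $H>0$, and $H\to0$ as $v\uparrow\lambda$.

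Write $C=a+b(s+R)=a+bS$ for the running cost, and put $W=H+bs\psi_1$. Then $W$ is the $\eta$-derivative of the right side of (9). From (10),

$$(1+r)H-bm_1s=2C,\qquad (1+r)W=2C+2bs/r. \tag{11}$$

Consider a point with $w_1=\dots=w_N\ge w_k$ for all $k>N$. Let $s_j$ and $R_j$ be the parts of $s$ and $R$ that come from sets containing $j$. Thus $s_1=s$ and $R_1=0$. Raising the first $N$ log-weights together gives the derivatives

$$s'=\sum_{j\le N}s_j,\qquad R'=\sum_{j\le N}R_j,\qquad S'=s'+R'=Ns .$$

Exchanging two indices in each set $J$ shows that

$$s_k+R_k\le s,\qquad s_k\le s_j,\qquad R_k\le R_j\qquad(k>N,\ 2\le j\le N). \tag{12}$$

**Lemma A.2.** At such a point, suppose that $v<\lambda$ and $H(s,R,v)=s$. Put

$$u=1+r-bm_1,\qquad x=bm_0-r,\qquad \varphi_j=us_j-xR_j,\qquad \Gamma=\sum_{j\le N}\varphi_j .$$

Then $\Gamma>0$, and $N\varphi_k^2\le2C\,\Gamma$ for every $k>N$.

**Proof.** By (11), $\varphi_1=us=2C>0$. By (10), $2b\eta\le1$. Therefore

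$$u-x=1+2r-2b\eta>0,\qquad u+x=1-b(m_1-m_0)>0,$$

so $|x|<u$.

Suppose first that $x\le0$. Then every $\varphi_j$ is nonnegative, so $\Gamma\ge\varphi_1>0$. By (12), $\varphi_k\le\varphi_j$ for all $j\le N$. Hence $N\varphi_k\le\Gamma$ and $\varphi_k\le2C$, which proves the claim.

Now suppose that $x>0$. Rearranging $s=H$ in (4) gives

$$us-xR=r(\lambda-v+s+R)+am_0=:x_0>0 .$$

Give each nonempty set $J$ the mass $p_{|J|}\prod_{i\in J}w_i$, and give the empty set the mass $x_0/x$. The total mass is $s(u+x)/x$. Normalize it to a probability, and let $\xi_j=\mathbf 1\{j\in J\}$. Then

$$E\xi_k\le E\xi_1=\frac{x}{u+x}<\frac12,$$

so $\operatorname{Var}\xi_k\le\operatorname{Var}\xi_1$.

The variable $u\xi_1-x(1-\xi_1)$ is centered. It follows that $\varphi_j=\Lambda\operatorname{Cov}(\xi_1,\xi_j)$ for all $j$, where $\Lambda=s(u+x)^2/x$. Let $\Sigma=\xi_1+\dots+\xi_N$. Symmetry among the first $N$ indices gives

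$$N\Gamma=\Lambda\operatorname{Var}\Sigma,\qquad N\varphi_k=\Lambda\operatorname{Cov}(\Sigma,\xi_k).$$

The variance is positive, because $J=\varnothing$ and $1\in J$ both have positive probability. Finally, the Cauchy–Schwarz inequality gives

$$N^2\varphi_k^2\le\Lambda\operatorname{Var}\Sigma\cdot\Lambda\operatorname{Var}\xi_1=N\Gamma\cdot2C .\qquad∎$$

**Proof of Theorem 3.1(1).** Let $\varphi^\circ(\ell)=s-H(s,R,s+R)$. As $\ell\to-\infty$, both $s$ and $R$ tend to zero. By (9), $\eta$ then has a positive limit if $a>0$, and tends to infinity if $a=0$. In both cases (10) shows that $\varphi^\circ<0$ eventually. As $s+R\uparrow\lambda$, we have $H\to0$, so $\varphi^\circ>0$ eventually.

At a zero of $\varphi^\circ$, formula (10) shows that each one-sided derivative equals $us'-xR'=\Gamma$, with the corresponding value of $N$. This is positive by Lemma A.2. Hence there is exactly one zero $\ell_*$.

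Along the solution of (5), put $\varphi=s-H(s,R,v)$. At any zero of $\varphi$ we have $v'=Ns=S'$, so its one-sided derivatives again equal $\Gamma>0$. Thus $\varphi>0$ after $\ell_*$. Since $(S-v)'=N\varphi$,

$$v<S\quad\text{after }\ell_*. \tag{13}$$

When $N=1$, we have $R'=0$ and $s'=s$. Differentiating (9) gives $-H=bs\psi_1+W\eta'$, so

$$\eta'=-1\quad\text{when }N=1. \tag{14}$$

Therefore $\eta$ reaches zero, and $v$ reaches $\lambda$, at a finite level. ∎

### A.3 The Value Function

Extend $v$ by $v=S$ below $\ell_*$ and by $v=\lambda$ above $\ell^*$. For any $w\in(0,\infty)^K$, sort its log-weights and define $V(w)=v(y_1)$. This function is symmetric, and (13) gives

$$0\le V\le\min(\lambda,S).$$

Differential equations for boundaries that depend on a running extremum are familiar in optimal stopping (Peskir, 1998). Here we must also compare the leader with every other arm, which the next lemma does.

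**Lemma A.3.** The function $V$ is continuous. For every $k$, in the sense of distributions,

$$0\le-w_k^2\,\frac{\partial^2V}{\partial w_k^2}\le2C(w). \tag{15}$$

The upper bound is an equality on the open set where $V<\min(\lambda,S)$ and arm $k$ is the only leader.

**Proof.** Write $\partial_k=\partial/\partial y_k$, so that $-w_k^2\partial^2/\partial w_k^2=\partial_k-\partial_k^2$. Primes denote derivatives in $\ell$.

Call $y$ *generic* if its coordinates are distinct and none equals $\ell_*(y)$. Almost every point is generic. Indeed, $\varphi^\circ(\ell)$ does not depend on $y_j$ as long as $y_j\ge\ell$. Since $\varphi^\circ$ has only one zero, each line in direction $j$ contains at most one point with $\ell_*=y_j$.

In Steps 1 to 3, $y$ is generic and sorted, with $\ell_*<y_1<\ell^*$. Near such a point, $\ell_*$ and $V$ are smooth in $y$. For the leader we have $\partial_1V=H$ and $\partial_1^2V=-rH+bm_1s$. Hence (11) gives equality in (15).

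Fix $k\ge2$. For $\ell\ge\ell_0:=\max(y_k,\ell_*)$, put

$$q=\partial_kv,\qquad D=q-\partial_kq,\qquad H_k=\partial_kH=-rq+bm_0R_k+bm_1s_k .$$

Values at $\ell_0$ are right limits. Both $q$ and $D$ are continuous across the later jumps of $N$, because their locations do not depend on $y_k$. We claim that

$$0\le q\le H,\qquad 0\le D\le2C\qquad\text{on }[\ell_0,y_1]. \tag{16}$$

*Step 1: the claim holds at $\ell_0$ if $y_k>\ell_*$.* Let $N=k-1$, the value just above $y_k$. Just below $y_k$, the solution does not depend on $y_k$ and has derivative $(N+1)H$. Differentiating the continuity condition at $\ell=y_k$ gives $NH+q=(N+1)H$. Thus $q=H$ there.

Differentiate this last identity along $\ell=y_k$ to get $q'+\partial_kq=H'+H_k$. Equation (5) gives $q'=NH_k$. At $\ell=y_k$ the arms $2,\dots,k$ are tied, so

$$H'=-rH+bm_1s+(N-1)H_k .$$

Therefore $\partial_kq=-rH+bm_1s$, and (11) gives $D=2C$.

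*Step 2: the claim holds at $\ell_0$ if $y_k<\ell_*$.* Let $\Delta=S-v$, so that $\Delta'=N\varphi$. Both $\Delta$ and $\varphi$ vanish along $\ell=\ell_*(y)$. Hence $\partial_k\Delta=0$ there, and (12) gives

$$0\le q=s_k+R_k\le s=H .$$

At this level (10) now yields $\partial_k\varphi=\varphi_k$ and $\varphi'=\Gamma$. Thus $\partial_k\ell_*=-\varphi_k/\Gamma$. Differentiating $\partial_k\Delta=0$ along $\ell=\ell_*(y)$ gives $\partial_k^2\Delta=N\varphi_k^2/\Gamma$. Since $\partial_k^2S=\partial_kS$, we obtain

$$D=N\varphi_k^2/\Gamma ,$$

which lies in $[0,2C]$ by Lemma A.2.

*Step 3: the claim persists as $\ell$ increases.* We have

$$q'=N(-rq+bm_0R_k+bm_1s_k), \tag{17}$$

so $q$ stays nonnegative. Moreover,

$$(H-q)'=-Nr(H-q)+b\sum_{j\le N}\big\{m_0(R_j-R_k)+m_1(s_j-s_k)\big\}.$$

The terms with $j\ge2$ are nonnegative by (12). The term with $j=1$ is $m_1(s-s_k)-m_0R_k$, which is nonnegative by (12) and $m_0<m_1$. Thus $q\le H$ throughout.

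Put $Q=q+b\psi_0R_k+b\psi_1s_k$. By (12) and $\psi_0<\psi_1$, we have $0\le Q\le W$. Differentiating (9) gives $\partial_k\eta=-Q/W$. Now differentiate (17) in $y_k$, using $\partial_ks_k=s_k$ and $\partial_kR_k=R_k$. The result is

$$D'=Nr\Big\{-D+(1+r)\frac{Q^2}{W}\Big\}.$$

So $D$ stays nonnegative. Since $C'=bNs$ and $Q\le W$, the second identity in (11) gives

$$(2C-D)'\ge2bNs+NrD-Nr\Big(2C+\frac{2bs}{r}\Big)=-Nr\,(2C-D).$$

This proves (16). Taking $\ell=y_1$ gives (15) at $y$. At generic points with $y_1<\ell_*$, we have $V=S$ nearby, and the second derivative vanishes.

*Step 4: there is no singular part.* The functions $s,R$ are locally Lipschitz in $(\ell,y)$. Lemma A.2 applies to every possible value of $N$ at a tie. The slope of $\varphi^\circ$ is therefore locally bounded below near its zero, so $\ell_*$ is locally Lipschitz in $y$. Also, $y\mapsto N(\cdot)$ is Lipschitz into $L^1$ on bounded intervals.

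By Gronwall's inequality, the set $\{V<\lambda\}$ is open and $V$ is locally Lipschitz on it. Continuity at points where $V=\lambda$ follows from the monotonicity of $v$ and its continuous dependence on $y$ at each level below $\ell^*$.

On $\{V<\lambda\}$ we have found $\partial_kV$ almost everywhere. It equals $\partial_kS$ if $y_1\le\ell_*$. Otherwise it is the solution of (17) at $y_1$, started at $\ell_0$ from the value in Step 1 or Step 2. For a leader this is simply $H$.

These formulas make sense at non-generic points too. They agree when $y_k=\ell_*$ or $y_1=\ell_*$, and they give the same value to tied arms. By Gronwall's inequality again, they define a locally Lipschitz function. Thus $V$ has a locally Lipschitz gradient on $\{V<\lambda\}$, with $0\le\partial_kV\le H(s,R,V)$.

On a line in direction $k$, the function $V$ is therefore nondecreasing, and it stays at $\lambda$ once it gets there. Its derivative tends to zero at that point because $H\to0$. So on almost every such line, $\partial_kV$ is locally absolutely continuous and (15) holds almost everywhere. Fubini's theorem completes the proof. ∎

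**Proof of Theorem 3.1(2).** By change of measure, the risk of any test is

$$E_\varnothing\Big[\lambda\mathbf 1\{\text{flag}\}+S(w(\tau))\mathbf 1\{\text{certify}\}+\int_0^\tau C(w(t))\,dt\Big]. \tag{18}$$

Let $V^\varepsilon(w)=EV(w_1\chi_1,\dots,w_K\chi_K)$. Here the $\chi_i$ are independent, with mean one and a smooth density supported in $[1-\varepsilon,1+\varepsilon]$. This averaging preserves $C$, which is affine in each coordinate. Hence the smooth bounded function $V^\varepsilon$ satisfies (15).

Under $P_\varnothing$ we have $dw_i=w_i\,dX_i$. Itô's formula and localization give

$$V^\varepsilon(w(0))=E_\varnothing\Big[V^\varepsilon(w(\tau\wedge t))-\frac12\sum_i\int_0^{\tau\wedge t}w_i^2\frac{\partial^2V^\varepsilon}{\partial w_i^2}\,dA_i\Big]. \tag{19}$$

By (15), the second term, including its sign, is at most $\int_0^{\tau\wedge t}C$. Let $\varepsilon\to0$ and then $t\to\infty$. Since $V\le\min(\lambda,S)$, the risk (18) is at least $V(w(0))$. This also settles the two cases of immediate stopping.

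Now take the leader test. For the state (2), the construction of $v$ agrees with the original one below $\ell_t$, and has $N=1$ above $\ell_t$. By (13) and (14), $V<\min(\lambda,S)$ before $\tau$. At $\tau$ we have $V=\lambda$ on flagging and $V=S$ on certifying.

By Lemma A.1, for $dA_i$-almost every time before $\tau$, arm $i$ is the only leader. At such a time, Lemma A.3 gives $-w_i^2\,\partial^2V^\varepsilon/\partial w_i^2=2C$ for all small $\varepsilon$. Dominated convergence in (19), followed by $t\to\infty$, shows that the risk equals $V(w(0))$. ∎

### A.4 Tests of Given Size and Power

The passage from a Bayes solution to prescribed error levels follows Wald & Wolfowitz (1948) and Arrow et al. (1949).

**Proof of Theorem 3.2.** Let $\bar P=K^{-1}\sum_iP_{\{i\}}$. Define the error vector and the cost of a test by

$$e=\big(P_\varnothing(\text{flag}),\ \bar P(\text{certify})\big),\qquad \bar n=(1-\omega)E_\varnothing\tau+\omega\bar E\tau .$$

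Let $\nu(\beta',\alpha')$ be the infimum of $\bar n$ over tests with $e\le(\beta',\alpha')$. Every test in $\mathcal T(\alpha,\beta)$ has $n_\omega\ge\nu(\beta,\alpha)$.

*Step 1: multipliers.* The function $\nu$ is nonincreasing. It is convex by randomization, and fixed-sample tests show that it is finite on $(0,1)^2$.

Also $\nu(\beta,\alpha)>0$. Indeed, under every strategy, the total variation distance between $P_\varnothing$ and $\bar P$ on $\mathcal F_t$ is at most $\sqrt{e^t-1}$. Tests with $\bar n\to0$ would therefore have errors summing to at least $1-o(1)$.

Let $-\kappa=-(\kappa_0,\kappa_1)$ be a subgradient of $\nu$ at $(\beta,\alpha)$. Then $\kappa\ge0$, and every test satisfies

$$\bar n+\kappa\cdot e\ge\nu(\beta,\alpha)+\kappa\cdot(\beta,\alpha).$$

Applying this to the two tests that stop at once shows that $\kappa_0,\kappa_1>0$.

Define the concave function $U(\kappa')=\inf(\bar n+\kappa'\cdot e)$, with the infimum over all tests. We have $U(\kappa')\le\nu(\beta,\alpha)+\kappa'\cdot(\beta,\alpha)$ on $(0,\infty)^2$, with equality at $\kappa$. So $(\beta,\alpha)$ is a supergradient of $U$ at $\kappa$.

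*Step 2: the Bayes test has the prescribed errors.* For any positive $\kappa$, the quantity $\bar n+\kappa\cdot e$ is the risk (3) with

$$y(0)=0,\qquad S=\frac{\kappa_1}{K}\sum_iw_i,\qquad\lambda=\kappa_0,\qquad a=1-\omega,\qquad b=\frac{\omega}{\kappa_1}.$$

The error vector $e(\kappa)$ of the test in Theorem 3.1 is a supergradient of $U$ at $\kappa$. We show that it is continuous in $\kappa$.

Where $U(\kappa)<\kappa_0$, formula (8) gives

$$e(\kappa)=\big(1-\rho,\ \rho\exp(\ell_*\wedge0)\big),\qquad \rho=\exp\Big(-K\int_{\ell_*\wedge0}^0r\,d\ell\Big). \tag{20}$$

This is continuous, because $\ell_*$ and the solution of (5) depend continuously on $\kappa$.

Where $U(\kappa)=\kappa_0$, we have $e(\kappa)=(1,0)$. Approach such a point from the first region. Then $\lambda-v(0)\to0$, while $\lambda-v(\ell_*)$ stays bounded away from zero. By (9), $\eta$ stays bounded on $[\ell_*,0]$. The ratios $m_j/(r\psi_j)$ are bounded when $\eta$ is bounded, so $H\le c_0\,r(\lambda-v)$ for a constant $c_0$. By (5),

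$$K\int_{\ell_*}^0r\,d\ell\ge\frac1{c_0}\log\frac{\lambda-v(\ell_*)}{\lambda-v(0)}\to\infty .$$

Thus $\rho\to0$, which proves continuity.

A concave function with a continuous selection of supergradients is differentiable. For the multiplier of Step 1, it follows that $e(\kappa)=(\beta,\alpha)$. The Bayes test therefore has $\bar n=\nu(\beta,\alpha)$, and it does not stop at once.

*Step 3: the boundary.* Equation (20) gives the stated $\ell_*$ and the integral condition in (6). On $[\ell_*,0]$ we have

$$N=K,\qquad R=(K-1)s,\qquad s'=s,\qquad \frac{bs}{a+bR}=\gamma .$$

Differentiating (9) gives $-KH=(K-1)bs\psi_0+bs\psi_1+W\eta'$. Equivalently,

$$\eta'=-1-(K-1)\frac{H+bs\psi_0}{H+bs\psi_1}. \tag{21}$$

Substituting (10) gives the differential equation in (6). Distinct positive solutions cannot cross, so at most one satisfies the integral condition.

*Step 4: the composite null hypothesis.* By (8), $P_\delta(\text{certify})$ is symmetric and decreasing in each $\delta_i$. Its supremum over $\mathbf H_0$ is thus $P_{\{1\}}(\text{certify})=\alpha$. Formula (8) also shows that $E_{\{i\}}\tau$ does not depend on $i$. The test therefore belongs to $\mathcal T(\alpha,\beta)$ and has $n_\omega=\nu(\beta,\alpha)$. ∎

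**Proof of Corollary 3.1.** Under $P_\varnothing$, the pooled sum $Y$ is a Brownian motion with drift $-1/2$ for every strategy. Kartik et al. (2020) use the discrete form of this fact. For the test of Theorem 3.2, $Y$ is bounded up to $\tau$, so

$$E_\varnothing\tau=-2E_\varnothing Y_\tau,\qquad E_\varnothing e^{Y_\tau}=1 .$$

The test certifies with probability $1-\beta$, and then $Y_\tau=K\ell_*$. Apply Jensen's inequality on the event of flagging. It shows that $E_\varnothing\tau$ is at least the right side of (7), with equality exactly when $Y_\tau$ is constant on that event.

On that event $Y_\tau=K\ell_\tau+\eta(\ell_\tau)$. For $\omega=0$, equation (21) gives $\eta'=-K$, so $Y_\tau$ is constant. This proves (7).

For $\omega>0$ and $K\ge2$, equation (21) gives $\eta'>-K$. Applying (8) with intermediate levels in place of $\ell_*$ shows that $\ell_\tau$ has a density on the event of flagging. Hence $E_\varnothing\tau$ strictly exceeds (7).

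If one test minimized both expected sample sizes, the optimal test for $\omega=1/2$ would also minimize both. We have just shown that it does not. ∎

**Proof of Corollary 3.2.** (1) For a Gaussian batch, $h(c_i-\widehat\theta)/d_0$ has law $N(\delta_ih,h)$. This is the increment obtained by playing arm $i$ for time $h$. A batch test is thus a test in the sense of Section 2.1, and Theorem 3.2 applies.

(2) The $MK$ stages use independent data. Raising $\delta_i$ raises every partial sum in a stage of arm $i$, so it cannot make that stage more likely to pass. The size is therefore the probability of certifying under $P_{\{1\}}$.

Fix $M$ and let $h\to0$. By Donsker's theorem, the outcome and rescaled duration of each stage converge to those of a Brownian motion with drift $\delta_i-1/2$ leaving $(-\varepsilon,\eta(-j\varepsilon))$. By the central limit theorem, the probability of leaving within one unit of time is bounded below, uniformly in the starting point and in small $h$. The durations thus have uniform exponential tails, and their means converge.

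The Brownian stage flags with probability $\varepsilon r_{\delta_i}+O(\varepsilon^2)$ and has mean duration $\varepsilon m_{\delta_i}+O(\varepsilon^2)$. These estimates are uniform in $j$, because $\eta$ is positive and continuous on $[\ell_*,0]$. As $M\to\infty$, the product of the passing probabilities and the expected total duration converge to the two expressions in (8). Theorem 3.2 identifies the limits. ∎
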